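# THE LOCATION OF THE MAXIMUM AND WEAK CONVERGENCE OF EMPIRICAL PROCESSES IN WEIGHTED METRICS

Claude

*Autonomous unpublished manuscript*

Let $W_0$ be a Brownian bridge and $q$ a positive lower semicontinuous weight for which $|W_0|/q$ attains a finite maximum. A necessary and sufficient condition for weak convergence of the uniform empirical process in the sup-norm metric with weight $q$ is given in terms of the law of the maximizing point alone. It is a series test along towers of exponentials. For continuous weights that are monotone near the endpoints, the condition of Pyke and Shorack is characterized in the same terms. If $q$ may take the value $\infty$, every law on $(0,1)$ occurs.

*AMS 2020 subject classifications.* Primary 60F17; secondary 60G15, 62G30.

*Key words and phrases.* Empirical process, weighted metric, location of the maximum, series test.

## 1. Introduction.

Let $F_n$ be the empirical distribution function of $n$ independent uniform variables on $[0,1]$, and let $F_n^{-1}$ be its left continuous inverse. Put

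$$U_n(t)=n^{1/2}(F_n(t)-t),\qquad V_n(t)=n^{1/2}(F_n^{-1}(t)-t)\,1_{[1/n,\,1-1/n]}(t),\tag{1.1}$$

and let $W_0$ be a Brownian bridge. A *weight* is a lower semicontinuous function $q:(0,1)\to(0,\infty]$ that is not identically infinite. It defines the distance

$$\rho_q(x,y)=\sup_{0<t<1}|x(t)-y(t)|/q(t).\tag{1.2}$$

Weak convergence in $\rho_q$ is meant in the sense of Pyke and Shorack [12], in the space of those $x\in D[0,1]$ with $\rho_q(x,0)<\infty$. A weight is *regular* if it is finite, continuous, non-decreasing near $0$ and non-increasing near $1$.

For regular weights, Pyke and Shorack proved that $U_n$ converges to $W_0$ in $\rho_q$ when

$$\int_0^1q^{-2}(t)\,dt<\infty.\tag{1.3}$$

O'Reilly [11], extending work of Chibisov [2], showed that the exact condition, for both $U_n$ and $V_n$, is

$$\int_0^1\frac1{t(1-t)}\exp\Big(-\frac{\varepsilon q^2(t)}{t(1-t)}\Big)dt<\infty\qquad\text{for every }\varepsilon>0.\tag{1.4}$$

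Csörgő, Csörgő, Horváth and Mason [4] showed that $\rho_q(W_0,0)$ is finite exactly when this integral converges for some $\varepsilon$.

The purpose of a weight is to move the place of largest discrepancy toward the endpoints. We ask how far that place can be moved before weak convergence is lost. Call $q$ *proper* if $|W_0|/q$ almost surely attains a finite maximum. The maximizing point $T$ is then unique. Its law $\nu$, the *location law* of $q$, is also the limit law of the maximizer of $|U_n|/q$. Divide $(0,1)$ into the *cells*

$$D_j=\{t:\ j\le\log(t/(1-t))<j+1\},\qquad j\in\mathbb Z.\tag{1.5}$$

Put $p_j=\nu(D_j)$, and let $N(s)$ be the least number of cells whose total mass is at least $1-e^{-s}$.

Our main result is that $U_n$ converges to $W_0$ in $\rho_q$ if and only if $q$ is proper and

$$\sum_m\frac{s_m}{\log N(s_m)}=\infty\quad\text{whenever }0<s_m\to\infty\text{ and }s_{m+1}\le e^{s_m}.\tag{1.6}$$

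Thus, for a proper weight, a moment of $|\log(T(1-T))|$ of any positive order already forces weak convergence. The threshold lies only slightly further out. Let $e_0=1$, $e_{m+1}=\exp(e_m)$ and $\log^*s=\min\{m:e_m\ge s\}$. If $\log N(s)\asymp s(\log^*s)^\gamma$ with $\gamma>0$, then convergence holds for $\gamma\le1$ and fails for $\gamma>1$. Both cases occur for continuous weights. For regular proper weights we also show that (1.3) is equivalent to

$$\sum_j(\log p_j)^{-2}<\infty.\tag{1.7}$$

The closest earlier work is that of Ferger [5]. He obtained $\nu$ as the null limit law of change-point estimators with weights satisfying (1.4), computed it for the constant weight, and noted that it is not known for general weights. The idea that the law of the maximizer reflects the regularity of a Gaussian process goes back to Fernique; see [15]. There the covariance is given, whereas (1.6) makes no reference to $q$. No criterion of the type (1.6) or (1.7) seems to be in the literature.

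Section 2 collects the Gaussian estimates. Criteria (1.6) and (1.7) are proved in Sections 3 and 4. Section 5 shows that every probability measure is a location law, and supplies examples on both sides of the threshold.

## 2. Preliminary results.

Put $u=\log(t/(1-t))$ and

$$X(u)=W_0(t)/(2t(1-t))^{1/2},\qquad h(u)=q(t)/(2t(1-t))^{1/2}.\tag{2.1}$$

Then $X$ is a stationary Gaussian Markov process with covariance $\frac12e^{-|u-v|/2}$, and $R=\rho_q(W_0,0)=\sup|X|/h$. In the proofs, $T$, $\nu$ and the cells $D_j=[j,j+1)$ are transferred to the $u$-axis. For $J\subset\mathbb Z$, let $R_J$ be the supremum of $|X|/h$ over the cells indexed by $J$, with $R_\emptyset=0$. Define

$$H_j=\inf_{D_j}h^2,\qquad b=\inf\Big\{y>0:\sum_je^{-yH_j}<\infty\Big\},\qquad \Lambda_J(y)=-\log P(R_J^2\le y),\tag{2.2}$$

and write $\Lambda=\Lambda_{\mathbb Z}$. Each $H_j$ is positive. If $b<\infty$, then $H_j\to\infty$ as $|j|\to\infty$, and $\inf h>0$.

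For a regular weight, the supremum of $h$ on a remote cell is at most a constant times its infimum on the adjacent cell nearer the origin. In that case (1.4) says that $b=0$, and (1.3) says that $\sum H_j^{-1}<\infty$.

The letters $c,C$ denote positive constants that may change from line to line. In this section they are absolute. For $a\ge1$, constant factors and powers of $a$ are absorbed into $\exp(Ca^{1/2})$ without comment.

We use the following standard facts; see [9]. Let $\theta(a)=P(\sup_{[0,1]}X^2>a)$ and $\psi=-\log(1-\theta)$. Borell's inequality gives

$$\theta(a)\le\exp(-a+Ca^{1/2}),\qquad a\ge0.\tag{2.3}$$

Together with the small ball estimate for the Wiener process, this gives

$$\psi(a)\ge c/a\quad(0<a\le1),\qquad \psi(a)\le C\min(a^{-1},a^{-2})\quad(a>0).\tag{2.4}$$

If $\varphi$ is smooth with compact support, then $X+\varphi$ and $X$ have equivalent laws. Moreover $P(X-\varphi\in K)\ge e^{-\|\varphi\|^2/2}P(X\in K)$ for symmetric $K$, where $\|\cdot\|$ is the translation invariant Cameron–Martin norm.

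Finally, by Royen's theorem [13], closed symmetric convex sets are positively correlated under a centered Gaussian law. In particular,

$$\Lambda_J(y)\le\sum_{j\in J}\psi(yH_j).\tag{2.5}$$

The first lemma is a converse to (2.5).

**LEMMA 2.6.** *Let $a\ge1$, and suppose that $yH_j\le a$ for $n$ indices $j\in J$. Then $\Lambda_J(y)\ge n\exp(-a-Ca^{1/2})$.*

PROOF. In each of these cells choose a point $u$ with $yh^2(u)\le a+1$. Let $d=\log(a+2)$, and retain at least $n/(d+2)$ of the points at mutual distances at least $d$.

Given the values of $X$ at the earlier retained points, $X(u)$ is normal with variance at least $(1-e^{-d})/2=(a+1)/(2a+4)$. Hence $X^2(u)>a+1$ has conditional probability at least
$$P(\xi^2>2a+4)\ge\exp(-a-Ca^{1/2}),$$
where $\xi$ is standard normal. If $R_J^2\le y$, none of these events occurs. Multiplying the conditional probabilities gives the bound. ∎

For regular weights, parts (i) and (iii) of the next proposition are contained in [11] and [4]. Part (ii) is a variant of results of Tsirelson [14] and of Kim and Pollard [8]. We include a proof for general weights.

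**PROPOSITION 2.7.** *Let $q$ be a weight.*

(i) *Almost surely $\limsup_{|u|\to\infty}X^2(u)/h^2(u)=b$. Also $\Lambda(y)<\infty$ for $y>b$.*

(ii) *The weight is proper if and only if $b<\infty$ and $R^2>b$ almost surely. In that case $T$ is unique and the law of $R$ has no atoms. In particular, $b=0$ implies that $q$ is proper.*

(iii) *Each of $U_n$ and $V_n$ converges weakly to $W_0$ in $\rho_q$ if and only if $b=0$.*

PROOF. (i) If $y>b$, then $\sum\theta(yH_j)<\infty$ by (2.3). The upper limit is therefore at most $y$, and $\Lambda(y)<\infty$ by (2.5). Now let $0<y<y'<b$. If $\Lambda_J(y)$ were finite for a cofinite set $J$, Lemma 2.6 would give $\sum e^{-y'H_j}<\infty$, which is false. So $R_J^2>y$ almost surely for every cofinite $J$.

(ii) On a compact interval $I$, the upper semicontinuous function $|X|/h$ has a maximum $M_I$. Let $I'$ be a compact interval disjoint from $I$. Take a smooth compactly supported $\varphi$ equal to $1$ on $I$ and to $0$ on $I'$.

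The functions $z\mapsto\max_I(X+z)^\pm/h$ are strictly monotone where they are positive. Hence $M_I(X+z\varphi)$ takes each positive value at most twice, while $M_{I'}(X+z\varphi)$ does not depend on $z$. By Fubini's theorem and equivalence of laws,
$$P(M_I=x)=0\quad(x>0),\qquad P(M_I=M_{I'}>0)=0.$$
Since $R>0$ almost surely, a proper weight has a unique $T$ and an atomless $R$. In particular $R^2>b$ almost surely. Conversely, if $b<\infty$ and $R^2>b$, the supremum is attained by (i).

(iii) If $b=\infty$, then $\rho_q(W_0,0)=\infty$. Suppose $b<\infty$. By Section 2 of [4], there are versions of $U_n$ and Brownian bridges $B_n$ such that

$$\sup_{1/n\le t\le1-1/n}\frac{|U_n(t)-B_n(t)|}{(t(1-t))^{3/8}}=O_P(n^{-1/8}),\tag{2.8}$$

and the same is true of $V_n$. On this range,
$$|U_n-B_n|/q\le O_P(1)\,(nt(1-t))^{-1/8}/h.$$
Outside it, $|U_n|/q\le O_P(1)/h$, because $\sup F_n(t)/t$ and $\sup(1-F_n(t))/(1-t)$ are $O_P(1)$. Since $\inf h>0$ and $h\to\infty$ at both ends,

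$$\rho_q\big(U_n,\ B_n1_{[1/n,\,1-1/n]}\big)\to0\quad\text{in probability}.\tag{2.9}$$

The same holds for $V_n$.

If $b=0$, the indicator may be removed by (i). The bridge then lies in the separable space of continuous $w$ with $w/q\to0$ at both ends, and weak convergence follows. If $b>0$, consider the $\rho_q$-continuous functional $\limsup_{t(1-t)\to0}|w(t)|/q(t)$. It vanishes at $U_n$ and $V_n$ and equals $b^{1/2}$ at $W_0$, so convergence fails. ∎

For a proper weight, $\Lambda$ is thus continuous and non-increasing on $(b,\infty)$, with limits $\infty$ and $0$. For $\sigma>0$, let $y(\sigma)$ be the least solution of $\Lambda(y)=\sigma$. Then $y(\sigma)\downarrow b$ as $\sigma\uparrow\infty$.

**LEMMA 2.10.** *Let $q$ be proper, $y>b$ and $a=yh^2(u)<\infty$. Put $d=2\log\{(a^{1/2}+4)h(u)/\inf h\}$. Then*

$$\nu[u-1,u+1]\ge\exp(-\Lambda(y)-Ca),\tag{2.11}$$

$$\nu[u-d,u+d]\ge c\exp(-\Lambda(y)-a-Ca^{1/2}).\tag{2.12}$$

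PROOF. Put $\lambda=a^{1/2}$ and $K=\{w:\sup|w|/h\le y^{1/2}\}$. Let $\varphi$ be a translate of a fixed smooth function, supported in $[u-1,u+1]$ and with $\varphi(u)=1$. If $X-3\lambda\varphi\in K$, then $|X|/h$ is at least $2y^{1/2}$ at $u$ and at most $y^{1/2}$ outside $[u-1,u+1]$. This proves (2.11).

Next write $X=X(u)r+X^\circ$, where $r(v)=e^{-|v-u|/2}$ and $X^\circ$ is independent of $X(u)$. Let $G$ be the event that $X^\circ+zr\in K$ for some $|z|\le1$. By positive correlation,
$$P(G)\ge P(X\in K,\ |X(u)|\le1)\ge ce^{-\Lambda(y)}.$$
The event $\lambda+1\le X(u)\le\lambda+2$ is independent of $G$ and has probability at least $ce^{-(\lambda+2)^2}$. When both events occur, $|X(u)|/h(u)\ge y^{1/2}+1/h(u)$, whereas for $|v-u|>d$,
$$|X(v)|/h(v)\le y^{1/2}+(\lambda+3)e^{-d/2}/\inf h<y^{1/2}+1/h(u).$$
So $|T-u|\le d$, which proves (2.12). ∎

## 3. The Chibisov–O'Reilly class.

Towers arise because the maximum of many nearly independent variables has a doubly exponential lower tail. If $P(R^2\le y)$ is about $e^{-s}$, then lowering $y$ by a fraction of order $s/\log N(s)$ reduces this probability to about $\exp(-e^s)$ or less. The test records whether repeating this step can bring $y$ down to zero.

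**THEOREM 1.** *Let $q$ be a weight. Then $U_n$ converges weakly to $W_0$ in $\rho_q$ if and only if $q$ is proper and its location law satisfies (1.6). The same holds for $V_n$.*

PROOF. By Proposition 2.7 we may assume that $q$ is proper. We must show that (1.6) fails if and only if $b>0$.

*Suppose that (1.6) fails* for a sequence $(s_m)$. Pass to the subsequence in which each term $s$ is followed by the last term not exceeding $e^s$. The series still converges and $s_{m+1}\le e^{s_m}$ still holds. In addition $s_{m+2}>e^{s_m}$, so $\sum1/s_m<\infty$.

Fix a large $m$, and write
$$s=s_m,\qquad L=\log N(s),\qquad y=y(s+1),\qquad n(a)=\#\{j:yH_j\le a\}.$$
Let $J$ index $N(s)-1$ cells with the smallest values of $H_j$. The remaining cells have total mass greater than $e^{-s}$. If $R^2>y$ and $T\in D_j$, then $\sup_{D_j}X^2>yH_j$. Hence

$$\sum_{j\notin J}\theta(yH_j)\ge e^{-s}-e^{-s-1}\ge e^{-s-1}.\tag{3.1}$$

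Group the terms by the integer $a=\lceil yH_j\rceil$. A group is empty unless $n(a)\ge N(s)$, and by (2.3) it contributes at most $n(a)\exp(-a+Ca^{1/2})$. Since $\sum_{a\ge1}\exp(-2a^{1/2})<1$, some $a\ge1$ satisfies

$$n(a)\ge N(s),\qquad n(a)\ge\exp(a-s-Ca^{1/2}).\tag{3.2}$$

Lemma 2.6 and the first inequality give $L\le\log(s+1)+a+Ca^{1/2}$. As $s/L\to0$, it follows that $a\ge L/2$ for large $m$.

For $0<\delta\le\frac12$, apply Lemma 2.6 with $(1-\delta)y$ and $(1-\delta)a$. The second inequality in (3.2) yields

$$\Lambda((1-\delta)y)\ge\exp(\delta a-s-C_1a^{1/2})\tag{3.3}$$

with an absolute constant $C_1$. Take
$$\delta=\delta_m=\frac{3s+C_1a^{1/2}}a\le C\Big(\frac sL+L^{-1/2}\Big)\le C\Big(\frac sL+\frac1s\Big).$$
Then $\sum\delta_m<\infty$, and the right side of (3.3) is $e^{2s}>s_{m+1}+1$. Therefore
$$y(s_{m+1}+1)\ge(1-\delta_m)\,y(s_m+1)$$
for all large $m$. It follows that $b=\lim y(s_m+1)>0$.

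*Suppose now that $b>0$.* Multiplying $q$ by a constant does not change $\nu$, so assume $b=1$. Constants may now depend on $q$. Put $y_k=y(2^k)$, and fix $k_0\ge1$ with $y_{k_0}\le9/8$.

We claim that there is a constant $K\ge1$ such that, for every sufficiently large integer $l$, some integer $k$ with $k_0\le k<l$ satisfies

$$l\le K2^k,\qquad\frac{2^k}{\log N(K2^k)}\le4(y_k-y_l)+8\cdot2^{-k}.\tag{3.4}$$

Write $\tau=2^l$ and $J(a)=\{j:H_j\le a\}$, and now let $n(a)=\#J(a)$. As $A\to\infty$, $\Lambda_{J(A)}(y_l)$ increases to $\tau$. Let $A\ge1$ be the least integer for which it exceeds $\tau-1$. The event $R_{J(A-1)}^2\le y_l<R^2$ has probability at least $e^{1-\tau}-e^{-\tau}$, so

$$\sum_{j:\,H_j>A-1}p_j\ge e^{-\tau}.\tag{3.5}$$

Since $\inf H_j>0$, we have $\psi(y_lH_j)\le C\theta(y_lH_j)$. Thus (2.5) and (2.3) give
$$\tau-1\le\sum_{a=1}^An(a)\exp(-y_la+Ca^{1/2}).$$
Consequently some integer $a$ with $1\le a\le A$ satisfies

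$$n(a)\ge\tau\exp(y_la-Ca^{1/2}).\tag{3.6}$$

Fix such an $a$. Because each $n(a)$ is finite, $a\to\infty$ as $l\to\infty$. For $k_0\le k<l$ put
$$g_k=(y_k-y_l)a+a^{1/2}.$$
We need three estimates.

First, Lemma 2.6 at the level $y_k$, together with (3.6), gives $2^k\ge\tau\exp(-Cg_k)$. Hence

$$l\le C(2^k+g_k).\tag{3.7}$$

Second, choose in each cell of $J(a)$ a point $u$ with $h^2(u)\le a+1$. By (2.12), the interval of radius $C\log(a+2)$ about this point has mass at least $\exp(-2^k-y_ka-Ca^{1/2})$. By (3.6), we can select $n_0\ge\exp(y_la-Ca^{1/2})$ of these intervals so that no cell meets two of them. A family of fewer than $n_0/2$ cells misses more than half of the selected intervals. It therefore omits mass greater than $\exp(-2^k-Cg_k)$. This shows that

$$\log N(2^k+Cg_k)\ge a-Ca^{1/2}.\tag{3.8}$$

Third, $R^2>1$ almost surely, so each cell counted in (3.5) has
$$p_j\le\theta(H_j)\le\theta(a-1)\le\exp(-a+Ca^{1/2}).$$
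A family of cells that omits mass at most $e^{-\tau-1}$ must take mass at least $e^{-\tau-1}$ from these cells. Hence

$$\log N(\tau+1)\ge a-\tau-Ca^{1/2}.\tag{3.9}$$

Let $k$ be the largest integer in $[k_0,l-1]$ with $2^k\le g_k$. It exists for large $l$, since $g_{k_0}\to\infty$ by (3.7).

If $k\le l-2$, then $g_{k+1}<2^{k+1}$. Estimates (3.7) and (3.8), with $k+1$ in place of $k$, give
$$l\le K2^k,\qquad\log N(K2^k)\ge a/2$$
for a suitable $K\ge3$ and all large $l$. If $k=l-1$, then $\tau\le2g_k\le a/4+2a^{1/2}$. The first of these two inequalities is then trivial, and the second follows from (3.9).

Finally, $2^k\le g_k$ implies that either $2^k\le2(y_k-y_l)a$ or $2^k\le2a^{1/2}$. In both cases $2^k/a\le2(y_k-y_l)+4\cdot2^{-k}$. This proves (3.4).

Call the chosen $k$ the parent of $l$. Taking parents repeatedly leads from every large integer into a fixed finite set. By the first inequality in (3.4), each integer has finitely many children. König's lemma therefore gives an infinite sequence $k_1<k_2<\cdots$ in which $k_m$ is the parent of $k_{m+1}$.

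Put $s_m=2K2^{k_m}$. Then $s_{m+1}\le2K\,2^{s_m/2}\le e^{s_m}$, and
$$\sum_m\frac{s_m}{\log N(s_m)}\le2K\sum_m\big\{4(y_{k_m}-y_{k_{m+1}})+8\cdot2^{-k_m}\big\}<\infty.$$
So (1.6) fails. ∎

**COROLLARY 3.10.** *Let $q$ be proper.*

(i) *If $\int_0^1|\log(t(1-t))|^\delta\,\nu(dt)<\infty$ for some $\delta>0$, then $U_n$ and $V_n$ converge weakly to $W_0$ in $\rho_q$.*

(ii) *Suppose that $s/\log N(s)\asymp\varepsilon(s)$ as $s\to\infty$, where $\varepsilon$ is positive and non-increasing. Then they converge if and only if $\sum_m\varepsilon(e_m)=\infty$.*

PROOF. In (i), Markov's inequality gives $N(s)\le Ce^{s/\delta}$, so the terms in (1.6) do not tend to zero. In (ii), the sequence $(e_m)$ is allowed in (1.6), and every allowed sequence satisfies $s_m\le e_{m+r}$ for some fixed $r$. ∎

REMARK 1. Let $q$ be proper, and let $T_n$ be a random point at which $|U_n|/q$ is within $o_P(1)$ of its supremum. By Proposition 2.7, the supremum of $|X|/h$ outside any neighborhood of $T$ is almost surely less than $R$. Hence (2.9) shows that the law of $T_n$ tends to $\nu$, whether or not $U_n$ converges in $\rho_q$.

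REMARK 2. Let $W$ be a Wiener process. With $t=e^u$, the process $W(t)/(2t)^{1/2}$ has the law of $X$. Put $h(u)=q(t)/(2t)^{1/2}$ for $u\le0$ and $h(u)=\infty$ for $u>0$. For the weights of [11, Theorem 3], and i.i.d. standardized summands with finite third moment, that theorem says that the partial sum process converges in $\rho_q$ exactly when $b=0$. So Theorem 1 holds for these processes too, with $T$ the maximizer of $|W|/q$ on $(0,1]$ and with cells $[e^j,e^{j+1})$.

## 4. The Pyke–Shorack class.

Condition (1.3) is reflected in the small ball probability: it corresponds to $\Lambda(y)$ being of order $1/y$. This leads to a simpler series. Constants may again depend on $q$.

**THEOREM 2.** *A regular weight satisfies (1.3) if and only if it is proper and its location law satisfies (1.7).*

PROOF. Recall that (1.3) means $\sum H_j^{-1}<\infty$. If this holds, then $b=0$ and $q$ is proper. Since $h$ is bounded on $[0,1]$, (2.4) gives $\Lambda(y)\ge c/y$ for small $y$. Now
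$$p_j\le e^{-\Lambda(y)}+\theta(yH_j).$$
Taking $y=H_j^{-1/2}$ gives $p_j\le\exp(-cH_j^{1/2})$ for large $|j|$, and (1.7) follows.

Conversely, suppose that $q$ is proper and (1.7) holds. For large $s$, at most $Cs^2$ cells have $p_j\ge e^{-2s}$. The other cells have total mass at most
$$4s^2e^{-2s}\sum_j(\log p_j)^{-2}\le e^{-s}.$$
Thus $N(s)\le Cs^2$, and Theorem 1 gives $b=0$. In particular,
$$S(y)=\sup_{y\le z\le1}z\Lambda(z)$$
is finite for $0<y\le1$.

Put $\ell_j=-\log(p_{j-1}+p_j+p_{j+1})$. These numbers are finite by (2.11) and tend to infinity, and $\sum_{|j|>j_0}\ell_j^{-2}\to0$ as $j_0\to\infty$. For large $|j|$ let $z_j=y(\ell_j/2)\le1$. Apply (2.11) at the level $z_j$, at a point of $D_j$ where $h^2\le2H_j$. This gives $\ell_j\le\ell_j/2+Cz_jH_j$, whence

$$z_jH_j\ge c\ell_j,\qquad H_j^{-1}\le Cz_j\Lambda(z_j)\,\ell_j^{-2}.\tag{4.1}$$

It therefore suffices to show that $S$ is bounded.

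Let $0<y\le1$. If $z_j\ge y$, then (2.4) and (4.1) give $y\psi(yH_j)\le CS(y)\ell_j^{-2}$. If $z_j<y$, then $yH_j\ge c\ell_j$, and so $y\psi(yH_j)\le C\ell_j^{-2}$. By (2.5), for large $j_0$,

$$y\Lambda(y)\le C\sum_{|j|\le j_0}H_j^{-1}+C(S(y)+1)\sum_{|j|>j_0}\ell_j^{-2},\tag{4.2}$$

where $C$ does not depend on $j_0$ or $y$. The right side is non-increasing in $y$, so it also bounds $S(y)$. Choose $j_0$ so that the coefficient of $S(y)$ is at most $\frac12$. Then $S$ is bounded. ∎

## 5. Weights with a given location law.

It remains to see that the laws distinguished by these tests actually occur. For finitely supported laws, the next theorem is the known inversion of choice probabilities by convex minimization; see Hotz and Miller [7], Norets and Takahashi [10] and, for correlated Gaussian variables, Cotton [3]. The Gauss image problem [1] is a geometric counterpart. The first step of the uniqueness proof is the monotonicity argument familiar from optimal transport. The possibility $0<b<\infty$, which must be allowed here, is studied for independent Gaussian variables in [6].

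**THEOREM 3.** *Every probability measure $\nu$ on $(0,1)$ is the location law of a proper weight, which is unique up to a constant factor. If $\nu$ has a density bounded away from zero on compact subsets of $(0,1)$, this weight is finite and continuous.*

PROOF. We work with the upper semicontinuous function $f=1/h$.

*Existence.* First let $\nu$ have masses $w_i>0$ at points $u_1,\dots,u_k$. The convex function
$$G(\alpha)=E\max_i\{\log|X(u_i)|-\alpha_i\}+\sum_iw_i\alpha_i$$
is unchanged when a constant is added to all the $\alpha_i$. If $\min\alpha_i=0$, it is at least $E\log|X(0)|+\sum w_i\alpha_i$. Hence it has a minimizer $\alpha$. Ties have probability zero, so $G$ is differentiable, and $\nabla G(\alpha)=0$ says that the $i$th term is the largest with probability $w_i$. Take $f(u_i)=e^{-\alpha_i}$, and $f=0$ elsewhere.

In general, take finitely supported $\nu_m$ converging weakly to $\nu$, with corresponding $f_m,R_m,T_m$. Normalize so that $P(R_m\le1)=\frac12$. Then $P(|X(u)|f_m(u)\le1)\ge\frac12$, so the $f_m$ are uniformly bounded.

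Along a subsequence, the closed sets $\{(u,z):0\le z\le f_m(u)\}$ converge in the sense of Kuratowski. The limit is the corresponding set for a bounded upper semicontinuous $f\ge0$. Thus $\limsup f_m(u_m)\le f(u)$ whenever $u_m\to u$, and for each $u$ some such sequence has $f_m(u_m)\to f(u)$. With $R=\sup|X|f$, it follows that

$$R\le\liminf R_m,\qquad\limsup_m\max_E|X|f_m\le\max_E|X|f\quad\text{for all compact }E.\tag{5.1}$$

Given $0<\varepsilon<\frac12$, choose a compact interval $I$ with $\nu_m(I)\ge1-\varepsilon$ for all $m$. With probability at least $1-\varepsilon$, we have $T_m\in I$ infinitely often, and then $R=\max_I|X|f$ by (5.1). So $R$ is almost surely finite and attained. If $f$ vanished identically, (5.1) would give $\limsup P(R_m>1)\le\varepsilon$, contrary to the normalization. Hence $f$ defines a proper weight, with a unique maximizer $T$.

For $\delta>0$, apply (5.1) to $E=I\setminus(T-\delta,T+\delta)$. It shows that almost surely $T_m\notin E$ for all large $m$. Therefore $\limsup P(|T_m-T|\ge\delta)\le\varepsilon$. So $T_m\to T$ in probability, and $T$ has law $\nu$.

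*Uniqueness.* Let $f$ and $f'$ have maximizers $T$ and $T'$, both with law $\nu$. Both functions are positive $\nu$-almost everywhere; put $r=f'/f$ there. Multiplying the inequalities
$$|X(T)|f(T)\ge|X(T')|f(T'),\qquad|X(T')|f'(T')\ge|X(T)|f'(T)$$
gives $r(T')\ge r(T)$. The two sides have the same law, so they are equal almost surely. Both displayed inequalities are then equalities, and $T=T'$ almost surely.

If $f$ and $f'$ are not proportional, there are points $u\ne v$ and a number $\kappa>0$ with $f(u)>\kappa f(v)$ and $f'(u)<\kappa f'(v)$. Choose disjoint bounded neighborhoods $I$ of $u$ and $I'$ of $v$ such that
$$\kappa\sup_{I'}f<f(u),\qquad\sup_If'<\kappa f'(v).$$
Let $\varphi\ge0$ be smooth and supported in $I\cup I'$, with maximum $\varphi(u)=1$ on $I$ and maximum $\varphi(v)=\kappa$ on $I'$. For large $z$, with positive probability, $|X+z\varphi|f$ is maximal in $I$ and $|X+z\varphi|f'$ is maximal in $I'$. By equivalence of laws, this contradicts $T=T'$.

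*Continuity.* Under the additional hypothesis, every interval has positive mass, so $h$ is finite on a dense set. Using four points of that set, we get $P(R\le x)\le Cx^4$.

Let $u$ range over a compact set, and let $0<r\le1$. Put
$$m(r)=\min_{|v-u|\le r}h(v),\qquad\Delta=m(r/2)-m(r).$$
If $|T-u|\le r/2$, then $|X(T)|\ge Rm(r/2)$, while $|X|\le Rm(r)$ at some point of $[u-r,u+r]$. The oscillation of $X$ on that interval is then at least $R\Delta$. By Borell's inequality, for every $x>0$,
$$cr\le\nu[u-r/2,u+r/2]\le Cx^4+C\exp(-cx^2\Delta^2/r).$$
Taking $x$ to be a small multiple of $r^{1/4}$ gives $\Delta\le Cr^{1/4}(\log(2/r))^{1/2}$.

By lower semicontinuity, $m(r)\uparrow h(u)$ as $r\downarrow0$. Summing over $r,r/2,r/4,\dots$ gives $h(u)\le m(r)+Cr^{1/5}$. Hence $h$ is finite, and locally $|h(u)-h(v)|\le C|u-v|^{1/5}$. ∎

**COROLLARY 5.2.** *For every $\gamma>0$ there is a finite continuous proper weight $q$ with $\log N(s)\asymp s(\log^*s)^\gamma$. For any such weight, $U_n$ converges weakly to $W_0$ in $\rho_q$ if and only if $\gamma\le1$.*

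PROOF. Partition the cells into groups, the $k$th of size $n_k=\lceil\exp(k(\log^*k)^\gamma)\rceil$, $k\ge1$. Divide the mass $e^{1-k}-e^{-k}$ equally among the cells of the $k$th group, uniformly within each cell. Then $N(k)\le kn_k$ and $N(k+1)\ge n_k/2$, so $\log N(s)$ has the stated order. Theorem 3 provides the weight, and Corollary 3.10(ii) applies with $\varepsilon(e_m)=m^{-\gamma}$. ∎

REMARK 3. The weights constructed in Corollary 5.2 are not shown to be monotone near the endpoints. Theorem 1 does not require this.
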